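# Strong Simultaneous Envy-Freeness for Two Agents: About 2ℓ/3 Removals Are Necessary and About 5ℓ/6 Suffice

Claude

*Autonomous unpublished manuscript*

## Abstract

Two agents divide indivisible goods, and each evaluates bundles by $\ell$ nonnegative additive criteria. An allocation is *strong sEF$c$* if each agent can end her envy in all criteria by removing one set of at most $c$ goods from the other bundle. Kawase, Roy, and Sanpui placed the least $c$ that can always be guaranteed between $\lceil \ell/2\rceil$ and $2\ell-1$. We prove that it is at least $\lfloor(2\ell+1)/3\rfloor$, even for values in $\{0,1,2\}$, and at most $\lceil(5\ell+4)/6\rceil$. For identical valuations the exact answer is $\lfloor \ell/2\rfloor+1$, so disagreement between the agents changes the leading constant.

We also count the goods removed by the two agents together. For ex-ante envy-free lotteries, the optimal guarantee on the expected total is $3\ell/2$, up to an additive $9/4$. For fractionally Pareto optimal allocations, the optimal guarantee on the total is exactly $2\ell-1$.

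## 1 Introduction

Indivisible goods cannot always be divided without envy. The usual remedy is to tolerate envy that disappears when a few goods are hypothetically removed from the envied bundle. With a single criterion, one good is enough. With several criteria, such as the speed, memory, and bandwidth of a machine, different goods may be responsible for the envy in different dimensions.

Kawase, Roy, and Sanpui [1] formalized two requirements for this setting. Weak simultaneous envy-freeness up to $c$ goods (weak sEF$c$) permits a new removal set for each dimension. Strong sEF$c$ asks for one set that serves them all. For two agents with $\ell$ dimensions, they obtained strong sEF$(2\ell-1)$ by rounding a linear program, and strong sEF$\ell$ when the agents are identical. Their lower bound is $\lceil\ell/2\rceil$, and they asked for the gap to be narrowed.

In their lower-bound instance, each dimension forces the removal of one good, and the agents share these removals evenly. An agent who is behind in a dimension would be ahead in it if the bundles were exchanged, so half a removal per dimension is a natural guess for the truth.

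> *Do about $\ell/2$ removals per agent always suffice, or can the criteria of the two agents interact so as to force more?*

We show that they can force a third more, and that this cannot happen when the agents have the same valuation.

### 1.1 Our Results

All results concern two agents with nonnegative additive valuations. Table 1 lists the worst-case bounds on $c$ and on the total number of goods removed from the two bundles.

| Setting | $c$: lower | $c$: upper | Total: lower | Total: upper |
|---|---|---|---|---|
| Identical agents | $\lfloor\ell/2\rfloor+1$ | $\lfloor\ell/2\rfloor+1$ | $\ell$ | $\ell$ |
| General agents | $\lfloor(2\ell+1)/3\rfloor$ | $\min\{\ell,\lceil(5\ell+4)/6\rceil\}$ | $\lfloor(4\ell-1)/3\rfloor$ | $\lfloor3\ell/2\rfloor$ |
| Ex-ante envy-free lotteries | $3\ell/4-9/8$ | $\ell+1$ | $3\ell/2-9/4$ | $3\ell/2$ |
| Fractionally Pareto optimal | $\lceil3(\ell-1)/2\rceil$ | $2\ell-1$ | $2\ell-1$ | $2\ell-1$ |

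*Table 1. For lotteries, $c$ applies to every outcome and the total is an expectation. The totals in the first row are implicit in [1]. The upper bounds in the last row come from a small change to the algorithm of [1].*

Our main result is the lower bound $\lfloor(2\ell+1)/3\rfloor$ (Theorem 3). It comes from a gadget with four goods in which three dimensions account for two removals. For every $\ell\ge9$ it exceeds the exact threshold for identical agents (Theorems 1 and 8).

On the positive side, we compute a strong sEF$\ell$ allocation in polynomial time (Theorem 8). A topological argument lowers the parameter to $\lceil(5\ell+4)/6\rceil$ (Theorem 14), without giving an efficient algorithm. The asymptotic ratio between the upper and lower bounds thus falls from $4$ to $5/4$. We do not close this remaining gap.

For the total number of removals, we obtain tight bounds in three settings.

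- If the agents have $\ell_1$ and $\ell_2$ dimensions, where $\ell_1\ge2\ell_2-1$ is odd, the optimal guarantee is exactly $\lfloor\ell_1/2\rfloor+\ell_2$ (Corollary 13).
- For ex-ante envy-free lotteries, it is $3\ell/2$ in expectation, up to an additive $9/4$ (Theorems 4 and 12).
- Under fractional Pareto optimality, it is exactly $2\ell-1$, the total achieved by the rounding in [1] (Theorems 5 and 9).

Finally, we determine the two-agent threshold for the strong proportionality notion proposed in [1]. It is exactly $\lceil\ell/2\rceil$, whether or not the agents are identical (Theorem 15).

### 1.2 Related Work

The closest work is [1], and we know of no published improvement of its two-agent bounds for strong sEF$c$. Later papers on the model study efficiency [2] and subsidies [3].

The weak notion extends a definition of Bu et al. [4] and coincides with EF$c$ for groups of equal size. Discrepancy theory gives upper and lower bounds for it [5, 6, 7]. For two agents its threshold is $\Theta(\sqrt\ell)$ [5], so bounds for the weak notion say nothing about the coefficient of $\ell$ studied here. For two small groups, sharp results follow from generalized Kneser graphs [8, 9].

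Our upper bounds build on consensus halving [10], which Segal-Halevi and Suksompong [11] applied to two groups. Goldberg et al. [12] computed a consensus halving of a set of items as a vertex of a polytope, and showed that generic valuations need the full number of cuts. We use both ideas. Balancing the cut goods between the bundles is in the spirit of equicardinal necklace splitting [13]. Adding distance functions as extra equations is the constraint method of Blagojević, Frick, and Ziegler [14]. The new ingredient in our topological proofs is to give the agents different halvings, which we couple good by good.

In one dimension, the total number of removed goods is the number of hidden goods in the sense of Hosseini et al. [15]. There, EF1 is compatible with ex-ante envy-freeness [16], and also with fractional Pareto optimality [17]. In contrast, Theorems 5 and 8 show that the latter requirement strictly increases the best $c$ for every $\ell\ge4$.

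## 2 Preliminaries

The agents are $1$ and $2$, and $i'$ denotes the agent other than $i$. There is a set $M$ of $m$ goods. Agent $i$ has an additive valuation $v_i\colon M\to\mathbb Z_+^{\ell_i}$, where $\ell_i\ge1$. We also write it as an $\ell_i\times m$ matrix $V_i$, whose rows are her *dimensions*. Unless stated otherwise, $\ell_1=\ell_2=\ell$. Unequal numbers fit the model of [1] after adding zero rows. Inequalities between vectors are coordinatewise.

An allocation $\mathbf A=(A_1,A_2)$ is a partition of $M$.

**Definition (strong sEF$c$ [1]).** A set $X\subseteq M$ is a *witness* for $\mathbf A$ if $v_i(A_i)\ge v_i(A_{i'}\setminus X)$ for $i=1,2$. The allocation is *strong sEF$c$* if it has a witness with $|X\cap A_1|\le c$ and $|X\cap A_2|\le c$.

Let $\rho(\mathbf A)$ be the smallest size of a witness. Strong sEF$c$ implies $\rho(\mathbf A)\le2c$. Given $\mathbf A$ and $X$, the *sign* of a good $g$ for agent $i$ is

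$$
\sigma_i(g)=\begin{cases}1&\text{if } g\in A_i,\\ 0&\text{if } g\in A_{i'}\cap X,\\ -1&\text{if } g\in A_{i'}\setminus X.\end{cases}
$$

Thus $X$ is a witness if and only if $\sum_g\sigma_i(g)v_i(g)\ge0$ for both agents.

A lottery over allocations is *ex-ante envy-free* if $\mathbb E[v_i(A_i)]\ge\mathbb E[v_i(A_{i'})]$ for both agents. An allocation is *fractionally Pareto optimal* (fPO) if no fractional allocation is at least as good in every dimension of both agents and strictly better in one.

We begin by extending a two-dimensional example from [1].

**Theorem 1.** *For every $\ell\ge1$, there is an instance with two identical agents in which strong sEF$c$ requires $c\ge\lfloor\ell/2\rfloor+1$.*

*Proof.* Let $g_0$ have value $1$ in every dimension. For $1\le k\le\ell$, let $g_k$ have value $2$ in dimension $k$ and $0$ elsewhere. In any allocation, some bundle has at least $\lfloor\ell/2\rfloor+1$ goods and contains a good other than $g_0$.

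The other agent must remove every $g_k$ with $k\ge1$ in that bundle, since her own value in dimension $k$ is at most $1$. If the bundle also contains $g_0$, her value in such a dimension is $0$, so she must remove $g_0$ too. ∎

## 3 Non-Existence

The first two constructions share a device. Certain goods are *claimed* by one agent, and the other agent is their *rival*. Each agent has one *global* dimension that counts the goods claimed by the other. This pushes about half of the claimed goods to their rivals, at the price of only one dimension per agent.

The first instance is assembled from the following parts, on disjoint sets of goods. All unspecified values are $0$.

- A *gadget for agent $i$* has four goods $a,a',b,b'$. It adds two dimensions for $i$ and one for $i'$, as in Table 2. Agent $i$ claims $b$, and agent $i'$ claims $b'$.
- A *lone good for agent $i$* is claimed by $i$. It adds one dimension for $i$, in which it has value $1$.
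- There is one further good $g^*$. The global dimension of each agent gives value $1$ to $g^*$ and value $2$ to every good claimed by the other agent.

| | $a$ | $a'$ | $b$ | $b'$ |
|---|---|---|---|---|
| First dimension of $i$ | 2 | 0 | 1 | 0 |
| Second dimension of $i$ | 0 | 2 | 1 | 0 |
| Dimension of $i'$ | 2 | 2 | 0 | 1 |

*Table 2. A gadget for agent $i$.*

Keeping $a$ and $a'$ together forces both to be removed. Separating them can save one removal, but then each agent must receive or remove her claimed good. The global dimensions make this just as expensive.

**Lemma 2.** *In an instance with $p$ gadgets and $q$ lone goods, every allocation satisfies $\rho(\mathbf A)\ge2p+(q+1)/2$.*

*Proof.* Fix an allocation and a witness $X$. For a good $g$ claimed by agent $i$, define

$$\phi(g)=\mathbf 1[g\in X]-\tfrac12\sigma_{i'}(g).$$

Call $g$ *exposed* if $\sigma_i(g)=-1$. An exposed good has $\phi(g)=-1/2$. Every other claimed good is held by its claimant or lies in $X$, and has $\phi(g)\ge1/2$. A lone good is never exposed.

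We show that every gadget satisfies

$$|X\cap\{a,a'\}|+\phi(b)+\phi(b')\ge2.\tag{1}$$

Suppose that the gadget is for agent $i$.

- If $a,a'\in A_i$, the dimension of $i'$ forces $a,a'\in X$ and prevents $b'$ from being exposed. This gives (1).
- If $a,a'\in A_{i'}$, the dimensions of $i$ force $a,a'\in X$ and prevent $b$ from being exposed. This gives (1).
- Otherwise, by symmetry, $a\in A_{i'}$ and $a'\in A_i$. The first dimension of $i$ shows that $a\in X$ and that $b$ is not exposed. If $a'\in X$, then (1) follows. If $a'\notin X$, then $a$ and $a'$ cancel in the dimension of $i'$, so $b'$ is not exposed either. The left side of (1) is then at least $1+\frac12+\frac12$.

Let $S_i$ be the sum of $\sigma_i(g)$ over the goods claimed by $i'$. Summing over all gadgets and lone goods yields

$$|X\setminus\{g^*\}|\ge2p+\frac q2+\frac{S_1+S_2}2 .$$

The global dimension of $i$ requires $2S_i+\sigma_i(g^*)\ge0$. Since $S_i$ is an integer, $S_i\ge0$. If $g^*\in X$, we are done. Otherwise, the agent $i$ who does not hold $g^*$ has $\sigma_i(g^*)=-1$, and hence $S_i\ge1$. ∎

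**Theorem 3.** *There are two-agent instances with values in $\{0,1,2\}$ that have the following properties.*

1. *For any $\ell\ge1$ and $\ell$ dimensions per agent, every allocation has $\rho(\mathbf A)\ge\lfloor(4\ell-1)/3\rfloor$. In particular, strong sEF$c$ requires $c\ge\lfloor(2\ell+1)/3\rfloor$.*
2. *For any numbers of dimensions with $\ell_1\ge2\ell_2-1$, every allocation has $\rho(\mathbf A)\ge\lceil\ell_1/2\rceil+\ell_2-1$.*

*Proof.* For the first statement, write $\ell-1=3h+r$ with $0\le r\le2$. Take $h$ gadgets and $r$ lone goods for each agent. Each agent then has $3h+r+1=\ell$ dimensions. Lemma 2 and integrality give

$$\rho(\mathbf A)\ge4h+r+1=\lfloor(4\ell-1)/3\rfloor.$$

Half of this number, rounded up, is $\lfloor(2\ell+1)/3\rfloor$.

For the second statement, take $\ell_2-1$ gadgets and $\ell_1-2\ell_2+1$ lone goods, all for agent $1$. The agents have $\ell_1$ and $\ell_2$ dimensions, and Lemma 2 gives $\rho(\mathbf A)\ge\ell_1/2+\ell_2-1$. ∎

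Next, we show that ex-ante envy-freeness supports a larger lower bound. The goods are arranged in a line. At every position, some dimension is exactly tied on the goods seen so far. An agent can break her tie by taking a good claimed by the other agent, but doing so creates a new tie for that agent.

**Theorem 4.** *For every $\ell\ge2$, there is a two-agent instance in which every ex-ante envy-free lottery satisfies $\mathbb E[\rho(\mathbf A)]\ge3\ell/2-9/4$. If all its outcomes are strong sEF$c$, then $c\ge3\ell/4-9/8$.*

*Proof.* Let $m=2\ell-3$ and $M=\{g_1,\dots,g_m\}$. Agent $1$ claims the goods of odd index, and agent $2$ those of even index.

For $0\le k\le m$, introduce a dimension $D_k$, which belongs to agent $1$ if $k$ is odd and to agent $2$ otherwise. Its *support* consists of $g_k$ (if $k\ge1$) and $g_{k+1},g_{k+3},g_{k+5},\dots$. A good $g_j$ in the support has value $2^{m-j}$, and all other goods have value $0$. The global dimension of each agent gives value $1$ to the goods claimed by the other and $0$ to the rest. Each agent has $\ell$ dimensions.

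Fix an allocation and a witness $X$. Call a good *kept* if its claimant holds it. For $j\ge k$, say that $D_k$ is *open at $j$* if all goods of index at most $j$ in its support have sign $0$ for its owner. In particular, $D_0$ is open at $0$.

Each value in a support exceeds the sum of all later ones, so the first nonzero sign along a support cannot be $-1$. This has two consequences.

- **(a)** If $g_j$ is not kept, then $g_j\in X$ and $D_j$ is open at $j$.
- **(b)** If $D_k$ is open at $j-1$ and $g_j$ is kept, then $D_k$ is open at $j$. Indeed, if $g_j$ lies in the support, then $D_k$ belongs to the rival of $g_j$, and her sign for it is neither $1$ nor $-1$.

By induction, some dimension is open at every $j\in\{0,\dots,m\}$.

Now let $g_j\notin X$. By (a), it is kept, so its rival has sign $-1$ for it. Every dimension $D_k$ of the rival with $k<j$ has $g_j$ in its support, so none of them is open at $j-1$. This applies in particular to $D_{j-1}$. Hence $j\ge2$, and $g_{j-1}$ is kept by (a).

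A dimension that is open at $j-1$ must therefore belong to the claimant of $g_j$. Its support contains $g_{j-1}$, so $g_{j-1}\in X$.

Thus every good outside $X$ is kept and immediately follows a kept good in $X$. If $\kappa$ is the number of kept goods, then $\kappa\ge2(m-|X|)$, and so

$$\rho(\mathbf A)\ge m-\kappa/2 .$$

Ex-ante envy-freeness in the two global dimensions gives $\mathbb E[\kappa]\le m/2$. We conclude that $\mathbb E[\rho(\mathbf A)]\ge3m/4=3\ell/2-9/4$. ∎

Efficiency forces still more removals, because it restricts the order in which an agent can acquire goods.

**Theorem 5.** *Let $\ell\ge1$.*

1. *There is a two-agent instance in which every fPO allocation has $\rho(\mathbf A)\ge2\ell-1$.*
2. *There is a two-agent instance in which an fPO allocation can be strong sEF$c$ only if $c\ge\lceil3(\ell-1)/2\rceil$.*

*Proof.* Put $h=\ell-1$, $Q=6\ell$, and $B=2\ell Q$. Each of the first $h$ dimensions of each agent has its own *stack*, consisting of one large good and $Q$ small goods. These goods have positive value only in that dimension and in the last dimension of the other agent. A small good has value $1$ in both.

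Suppose that agent $i$ values the large good of a stack at $\alpha$, and agent $i'$ values it at $\beta$, where $\alpha>\beta\ge1$. In an fPO allocation, agent $i$ either holds the large good or holds nothing from the stack. Otherwise she could trade a small good for a $1/\beta$ fraction of the large one, which benefits her and leaves $i'$ indifferent.

**First instance.** In each stack of agent $i$, the large good is worth $2B$ to $i$ and $B$ to $i'$. Add a good $g^*$ worth $B/2$ in the last dimension of both agents and $0$ elsewhere.

Consider an fPO allocation. If an agent holds nothing from one of her stacks, she must remove all its $Q+1>2\ell-1$ goods. So assume that each agent holds her $h$ large goods. An agent's value in her last dimension is then at most $hQ+B/2<B$, so she must remove all $h$ large goods of the other agent. The agent without $g^*$ has value at most $hQ<B/2$ there, so she must remove $g^*$ as well. The total is at least $2h+1$.

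**Second instance.** Keep the stacks of agent $1$ and omit $g^*$. In each stack of agent $2$, let the large good be worth $Q+2$ to agent $1$ and $Q+1$ to agent $2$.

Consider an fPO allocation that is strong sEF$c$, where we may assume $c<2\ell$. As before, agent $1$ holds her $h$ large goods, and agent $2$ removes them. Suppose that agent $1$ also holds the large goods of exactly $s$ stacks of agent $2$. Agent $2$ must remove these too, since each outweighs the rest of its stack. Hence $c\ge h+s$.

Summing the conditions of agent $2$ over these $s$ stacks shows that agent $1$ holds at most $c$ more small goods from them than agent $2$ does. From the other $h-s$ stacks of agent $2$, agent $1$ holds nothing. She removes at most $c$ small goods. Even if she removes every large good held by agent $2$, her last dimension therefore requires

$$s(Q+2)+2c-(h-s)Q\ge0 .$$

So $(h-2s)Q\le2s+2c<Q$. This gives $s\ge h/2$ and $c\ge\lceil3h/2\rceil$. ∎

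## 4 Existence and Computability

We identify $M$ with $\{1,\dots,m\}$. A vector $y\in[-1,1]^m$ represents the fractional allocation that gives agent $1$ the share $(1+y_j)/2$ of good $j$. The rounding in [1] starts from one such vector. We allow a separate vector for each agent. For $y,z\in[-1,1]^m$, define

$$R=\{j: y_j>-1,\ z_j<1\},\qquad R_1=\{j\in R:y_j>0\},\qquad R_2=\{j\in R:z_j<0\}.$$

**Lemma 6.** *Suppose that $V_1y\ge0$, $V_2z\le0$, and $y_jz_j\ge0$ for all $j$. Give good $j$ to agent $1$ if $y_j>0$ or $z_j=1$, and to agent $2$ if $z_j<0$ or $y_j=-1$. However the remaining goods are assigned, $R$ is a witness. If $|R_1|\le c$, $|R_2|\le c$, and $|R|\le2c$, they can be assigned so that the allocation is strong sEF$c$.*

*Proof.* The two rules do not conflict, since $y_jz_j\ge0$. Take $X=R$.

A good in $A_2$ has $y_j\le0$ and $z_j<1$. If it is outside $R$, it therefore has $y_j=-1$. Hence $\sigma_1(j)\ge y_j$ for all $j$. Symmetrically, $\sigma_2(j)\ge-z_j$. Since values are nonnegative, $R$ is a witness.

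The goods not assigned by the rules are exactly those in $R\setminus(R_1\cup R_2)$. Under the stated bounds, we can distribute them so that each bundle contains at most $c$ goods of $R$. ∎

Our first improvement comes from spreading the fractional goods evenly over the two bundles.

**Lemma 7.** *Let $W\in\mathbb Z^{d\times m}$ and $c=\lfloor d/2\rfloor+1$. There is $y\in[-1,1]^m$ with $Wy=0$ that has at most $2c$ entries in $(-1,1)$, at most $c$ in $(0,1)$, and at most $c$ in $(-1,0)$. It can be computed in polynomial time.*

*Proof.* The polytope $P=\{y\in[-1,1]^m:Wy=0\}$ is nonempty and centrally symmetric. Take a vertex $y^*$ and a path along the edges of $P$ from $y^*$ to $-y^*$. Every point of the path has at most $d+1\le2c$ entries in $(-1,1)$.

Let $C^+$ consist of the points of the path with at most $c$ entries in $(0,1)$. Define $C^-$ likewise for $(-1,0)$. These sets are closed and cover the path. One contains $y^*$ and the other contains $-y^*$. Since the path is connected, they intersect. The running time is treated in the Appendix. ∎

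**Theorem 8.** *For two agents, each of the following exists and can be computed in polynomial time:*

1. *a strong sEF$(\lfloor\ell/2\rfloor+1)$ allocation, if the agents are identical;*
2. *a strong sEF$\ell$ allocation;*
3. *an ex-ante envy-free lottery whose outcomes are strong sEF$(\ell+1)$.*

*Proof.* In each case we apply Lemma 7, and then Lemma 6 with $z=y$.

For the first statement, take $W=V_1$. For the second, let $W$ consist of all rows of $V_1$ and $V_2$ except the first row of $V_1$. Replacing $y$ by $-y$ if necessary makes its product with the omitted row nonnegative.

For the third, use all $2\ell$ rows. Lemma 6 applied to $-y$ shows that the same witness works after the bundles are exchanged. Choose between the two assignments by a fair coin. ∎

Changing the objective of the linear program in [1] matches the first part of Theorem 5.

**Theorem 9.** *For two agents, an fPO allocation with $\rho(\mathbf A)\le2\ell-1$ can be computed in polynomial time.*

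*Proof.* Let $W$ consist of the rows of $V_1$ and $-V_2$. Take a vertex $y$ that maximizes the sum of the entries of $Wy$ subject to $Wy\ge0$ and $y\in[-1,1]^m$. A Pareto improvement of $y$ would be feasible and have a larger objective value, so none exists.

The columns of $W$ indexed by $F=\{j:|y_j|<1\}$ are linearly independent. If there were $2\ell$ of them, we could increase all entries of $Wy$. Thus $|F|\le2\ell-1$.

Lemma 6 with $z=y$ gives an allocation $x\in\{-1,1\}^m$ with witness $F$, and $x$ agrees with $y$ outside $F$. If $x'\in[-1,1]^m$ Pareto dominated $x$, then for small $\varepsilon>0$ the point $y+\varepsilon(x'-x)$ would lie in the cube and dominate $y$. Hence $x$ is fPO. ∎

To go below $\ell$, we let $y$ and $z$ differ. We use a standard form of the Borsuk–Ulam theorem.

**Lemma 10.** *Take a finite cell decomposition of a cube centered at $0$ that is invariant under negation. Let $K$ be the union of the cells of dimension at most $d$, where $d\ge1$. Every continuous odd map $K\to\mathbb R^d$ has a zero.*

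*Proof.* This is immediate if $0\in K$. Otherwise negation acts freely on $K$. As the $d$-skeleton of a contractible complex, $K$ is $(d-1)$-connected, so there is a continuous odd map $S^d\to K$ [18, Section 5.3]. Apply the Borsuk–Ulam theorem to the composition. ∎

Fix integers $0\le e\le d$. For Theorems 12 and 14, we may assume that $m>d$, by adding worthless goods. We may further assume that the entries of $V_1$ are positive reals that are algebraically independent over $\mathbb Q$. Indeed, both theorems assert that one of finitely many choices of bundles and witnesses satisfies a system of weak linear inequalities. This property is preserved under limits of valuations.

Let $K_d$ be the set of $t\in[-2,2]^m$ with at most $d$ entries in $(-2,2)$. For $t\in K_d$, put

$$\alpha_j=\max\{-1,\min\{1,t_j\}\},\qquad \beta_j=t_j-\alpha_j,\qquad w_j=1-|\beta_j|,$$

$$u_j=\min\Big\{w_j,\ \max\Big\{0,\ e-\sum_{k<j}w_k\Big\}\Big\},\qquad y_j=\beta_j+u_j\alpha_j,\qquad z_j=(1-u_j)\alpha_j .$$

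The maps $t\mapsto y$ and $t\mapsto z$ are continuous and odd. They take values in $[-1,1]^m$, and each of $y_j,z_j$ is zero or has the sign of $t_j$. We write $R(t)$, $R_1(t)$, and $R_2(t)$ for the associated sets.

The idea is as follows. If $u_j=0$, then as $t_j$ grows from $0$ to $2$, the entry $z_j$ reaches $1$ before $y_j$ starts to move. This saves removals for agent $2$. If $u_j=w_j$, the order is reversed. The budget $e$ controls how much of the saving is passed to agent $1$.

**Lemma 11.** *Under these assumptions, every $t\in K_d$ with $V_1y=0$ satisfies*

$$|R_2(t)|+|R_2(-t)|\le d-e,\tag{2}$$

$$|R_1(t)|+|R_1(-t)|\le d-\ell_1+e,\tag{3}$$

$$|R(t)|+|R(-t)|\le 2d-\ell_1+e.\tag{4}$$

*Proof.* Let $Y=\{j:|y_j|<1\}$ and $Z=\{j:|z_j|<1\}$. Both are contained in $F=\{j:|t_j|<2\}$, which has at most $d$ elements. Since $y_jz_j\ge0$, the left sides of (2), (3), and (4) equal, respectively,

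$$|\{j\in Y:z_j\ne0\}|,\qquad |\{j\in Z:y_j\ne0\}|,\qquad |Y|+|Z|.$$

Call $j\in F$ *full* if $u_j=w_j$, and *partial* if $0<u_j<w_j$. At most one good is partial. Moreover, $\sum_ju_j\le e$, with equality unless all of $F$ is full. A full good with $|t_j|\le1$ has $u_j=1$ and $z_j=0$. A full good with $|t_j|>1$ has $|y_j|=1$.

Consequently, no full good is counted in (2). If all of $F$ is full, (2) is trivial. Otherwise $\sum_ju_j=e$. Every $u_j$ is at most $1$, and a partial good has $u_j<1$, so at least $e$ goods are full. This proves (2).

Next, let $H=\{j:0<|y_j|<1\}$. We claim that $|H|\ge\ell_1$. Since $m>d$, some entry of $y$ is $\pm1$. The equation $V_1y=0$ shows that the columns $v_1(j)$ for $j\in H$, together with the vector $\sum_{j:|y_j|=1}y_jv_1(j)$, are linearly dependent. If $|H|<\ell_1$, a minor of order $|H|+1$ of these vectors vanishes. But this minor is a nonzero integer polynomial in the entries of $V_1$, contradicting algebraic independence.

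A good in $H$ with $u_j>0$ is either partial or has $u_j=1$. Since $\sum_ju_j\le e$ and $e$ is an integer, there are at most $e$ such goods. Every other good in $H$ has $u_j=0$ and $\beta_j=y_j\ne0$, and so $|z_j|=1$. Therefore $|Z|\le d-(\ell_1-e)$. Together with $|Y|\le d$, this proves (3) and (4). ∎

**Theorem 12.** *For two agents with $\ell_1$ and $\ell_2$ dimensions, there is a partition $(B_1,B_2)$ of $M$ with*

$$\rho(B_1,B_2)+\rho(B_2,B_1)\le\ell_1+2\ell_2 .$$

*Hence some ex-ante envy-free lottery has $\mathbb E[\rho(\mathbf A)]\le\ell_1/2+\ell_2$, and some allocation has $\rho(\mathbf A)\le\lfloor\ell_1/2\rfloor+\ell_2$.*

*Proof.* Take $e=0$ and $d=\ell_1+\ell_2$. Lemma 10 gives $t\in K_d$ with $V_1y=0$ and $V_2z=0$. Let $B_1=\{j:t_j\ge0\}$ and $B_2=M\setminus B_1$.

By Lemma 6, $R(t)$ is a witness for $(B_1,B_2)$, and $R(-t)$ is a witness for $(B_2,B_1)$. Now apply (4). The uniform lottery over these two allocations is ex-ante envy-free. ∎

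Together with the second part of Theorem 3, this gives an exact bound.

**Corollary 13.** *If $\ell_1\ge2\ell_2-1$ is odd, the maximum of $\min_{\mathbf A}\rho(\mathbf A)$ over all two-agent instances with $\ell_1$ and $\ell_2$ dimensions is $\lfloor\ell_1/2\rfloor+\ell_2$.*

Theorem 12 may leave most of the removals to agent $1$. A positive budget evens them out.

**Theorem 14.** *For two agents with $\ell$ dimensions each, a strong sEF$c$ allocation exists for $c=\lceil(5\ell+4)/6\rceil$.*

*Proof.* By Theorem 8, we may assume $c<\ell$. Take $d=2\ell+2$ and $e=2\ell+1-2c$.

For $i=1,2$, let $C_i=\{t\in K_d:|R_i(t)|\le c\}$. This set contains the vertices of the cube. It is closed, because $j\in R_i(t)$ is an open condition on $t$. The function

$$f_i(t)=\operatorname{dist}(t,C_i)-\operatorname{dist}(-t,C_i)$$

is continuous and odd. By Lemma 10, the map $t\mapsto(V_1y,V_2z,f_1(t),f_2(t))\in\mathbb R^d$ has a zero $t\in K_d$.

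Since $6c\ge5\ell+4$, the right sides of (2), (3), and (4) are

$$2c+1,\qquad 3\ell+3-2c\le2c+1,\qquad 5\ell+5-2c\le4c+1 .$$

The first two bounds show that, for each $i$, at least one of $t$ and $-t$ lies in $C_i$. Since $f_i(t)=0$ and $C_i$ is closed, both do. The third bound shows that $|R(t)|\le2c$ or $|R(-t)|\le2c$. Lemma 6, applied to the corresponding point, gives a strong sEF$c$ allocation. ∎

Finally, we consider proportionality. Following [1], a two-agent allocation is *strong sPROP$c$* if each agent $i$ has a set $X_i\subseteq A_{i'}$ with $|X_i|\le c$ and $v_i(A_i\cup X_i)\ge v_i(M)/2$. For this notion $y$ and $z$ need not agree in sign, and non-identical agents cost nothing extra.

**Theorem 15.** *For two agents with $\ell$ dimensions each, a strong sPROP$\lceil\ell/2\rceil$ allocation always exists. No smaller parameter can be guaranteed.*

*Proof.* Decompose the square $[-1,1]^2$ into the two points $\pm(1,1)$, the two boundary arcs between them, and the interior. Give the cube of pairs $(y,z)$ the product decomposition. Lemma 10 yields a pair with $V_1y=0$ and $V_2z=0$ in a cell of dimension at most $2\ell$.

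For each good $j$, the dimension of the cell containing $(y_j,z_j)$ equals

$$\mathbf 1[j\in R(y,z)]+\mathbf 1[j\in R(-y,-z)].$$

After negating the pair if necessary, we therefore have $|R|\le\ell$. Divide $R$ as evenly as possible. Give a good $j\notin R$ to agent $1$ if $z_j=1$, and to agent $2$ otherwise. Then $A_1\cup R$ contains every good with $y_j>-1$, so

$$v_1(A_1\cup R)\ge\sum_j\frac{1+y_j}2\,v_1(j)=\frac{v_1(M)}2 .$$

Likewise, $A_2\cup R$ contains every good with $z_j<1$, which gives the inequality for agent $2$.

For the lower bound, use the instance from [1] whose $\ell$ goods are valued by the unit vectors. Each agent must add every good she lacks, and some agent lacks at least $\lceil\ell/2\rceil$. ∎

## 5 Conclusion

The two-agent guarantee of Kawase, Roy, and Sanpui can be lowered from $2\ell-1$ to about $5\ell/6$, but not below about $2\ell/3$. The rate $\ell/2$ suggested by their example is correct for identical agents and for proportionality. Under fractional Pareto optimality, the total number of removals in their rounding cannot be reduced at all.

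The main open question is the leading constant for general agents, which lies between $2/3$ and $5/6$. By Theorem 12, a lower bound above $3/4$ cannot come from counting the removals of both agents together. We also do not know whether the guarantee of Theorem 14 can be attained in polynomial time, or whether Theorem 5 holds for Pareto optimality among integral allocations.

## A Omitted Proof

*Proof of the running time in Lemma 7.* We choose a path that can be searched by bisection. Compute a vertex $y^*$ of $P$. Set $h_j=y_j^*$ if $|y^*_j|=1$, and $h_j=0$ otherwise. Then $y^*$ is the unique maximizer of $h\cdot y$ on $P$, and $-y^*$ is the unique minimizer.

Let $s=h\cdot y^*\le m$. For $\tau\in[-s,s]$, let $y(\tau)$ be the lexicographically largest point of $P$ with $h\cdot y=\tau$. For rational $\tau$, it can be computed by linear programming.

These slices of $P$ have only finitely many edge directions in total. Hence one linear objective $b=(1,\varepsilon,\varepsilon^2,\dots)$, with $\varepsilon>0$ small, has $y(\tau)$ as its unique maximizer on every slice. So the points $y(\tau)$ form the preimage of the upper boundary of the polygon $\{(h\cdot y,b\cdot y):y\in P\}$. This preimage is a path along edges of $P$ from $-y^*$ to $y^*$, and we use it to define $C^+$ and $C^-$.

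Call $\tau$ *critical* if $y(\tau)$ is a vertex of the intersection of $P$ with a closed orthant. By Cramer's rule, critical values are rational, with denominators at most a computable bound $D$ of polynomial bit length. On an interval without critical values, the path stays inside one edge and no coordinate changes sign. Membership in $C^+$ and $C^-$ is therefore constant on such an interval.

Bisect $[-s,s]$, always keeping an interval with one endpoint mapped into $C^+$ and the other into $C^-$. By connectedness, each such interval contains a parameter mapped into $C^+\cap C^-$.

After polynomially many steps, the interval has length less than $1/(2D^2)$. It then contains at most one rational number with denominator at most $D$, which can be found by continued fractions. Either this number or one of the two endpoints gives a point of $C^+\cap C^-$. ∎
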